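# Worst-Case Precoders for Polar Codes under List Decoding: A Redundancy Threshold on Asymmetric Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A precoded polar code adds $r$ check bits to a polar code and uses them to select a word from the final list of a successive cancellation list decoder. Li, Xing and Shen showed that the choice of precoder does not affect capacity achievability as long as $r\le N^\beta$ for some $\beta<1/2$. We ask whether more check bits can destroy the code. They can, on exactly those binary-input discrete memoryless channels that remain asymmetric after outputs with equal likelihood ratios are merged. We assume that ties are broken lexicographically or at random. For such a channel $W$, a rate $0<R<I(W)$, a fixed list size and length $N=2^n$, the threshold is $\log_2 r=\frac n2+\frac{\sqrt n}{2}Q^{-1}(R/I(W))+o(\sqrt n)$. Below it, for almost all frozen vectors, every precoder is reliable. Above it, for every frozen vector, some affine precoder has error probability tending to one. Near the symmetric capacity, no other selection of reliable indices avoids the failure: some affine precoder leaves each message on a list of size $L$ with probability at most $2L\,2^{-cr^2/N}$.**

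## I. INTRODUCTION AND PRELIMINARIES

Let $W:\mathcal X\to\mathcal Y$ be a binary-input discrete memoryless channel (B-DMC), with $\mathcal X=\{0,1\}$ and $\mathcal Y$ finite. Put $\bar W(y)\triangleq\frac12W(y|0)+\frac12W(y|1)$, discard outputs with $\bar W(y)=0$, and define $\Delta(y)\in[-1,1]$ by

$$W(y|x)=\bar W(y)\big(1+(-1)^x\Delta(y)\big).$$

We regard $\Delta$ as a random variable under $\bar W$. Its mean is zero. The symmetric capacity $I(W)$ is the mutual information under uniform input, and the Bhattacharyya parameter is $Z(W)\triangleq\mathbb E\sqrt{1-\Delta^2}$.

Logarithms are to base 2, linear algebra is over the binary field, and $Q$ is the standard Gaussian tail function. For binary strings $a$ and $e$, we write $ae$ for the concatenation, $|a|$ for the length and $\mathrm{wt}(a)$ for the number of ones.

*Definition 1*: $W$ is *essentially symmetric* if $\Delta$ and $-\Delta$ have the same law. Otherwise $W$ is *asymmetric*.

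Thus $W$ is essentially symmetric exactly when merging outputs with equal likelihood ratios gives a symmetric channel. A binary-output channel with $I(W)>0$ and unequal crossover probabilities, such as a Z-channel, is asymmetric. A mean-zero variable on $\{-1,0,1\}$ is symmetric. Hence every asymmetric channel has an output with $0<|\Delta(y)|<1$, so that $0<I(W)<1$ and $0<Z(W)<1$.

Arıkan's transforms [1] are

$$W^0(y_1,y_2|z)\triangleq\tfrac12\sum_{z'}W(y_1|z\oplus z')W(y_2|z'),\qquad W^1(y_1,y_2,z'|z)\triangleq\tfrac12W(y_1|z'\oplus z)W(y_2|z).$$

They are iterated by the rule $W^{ae}=(W^a)^e$. For $N=2^n$, we index the synthetic channels by the strings $e\in\{0,1\}^n$ in lexicographic order. By [1],

$$Z(W^1)=Z(W)^2,\qquad Z(W)\le Z(W^0)\le 2Z(W)-Z(W)^2,\qquad I(W)\ge1-Z(W),\tag{1}$$

and the fraction of indices with $Z(W^e)\le\frac12$ tends to $I(W)$. For real $t$, put

$$\rho_n(t)\triangleq2^{(n+t\sqrt n)/2},\qquad \mathcal A_n(t)\triangleq\{e\in\{0,1\}^n:Z(W^e)\le2^{-\rho_n(t)}\}.$$

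We use the following results of Hassani, Mori, Tanaka and Urbanke, and of Bardet, Dragoi, Otmani and Tillich.

*Theorem 1* [4, Theorem 3], [5, Proposition 5]: Let $0<I(W)<1$ and fix $t$.

i) For every fixed string $a$, the fraction of $e\in\{0,1\}^{n-|a|}$ with $ae\in\mathcal A_n(t)$ tends to $I(W^a)Q(t)$.

ii) $\mathcal A_n(t)$ is closed under changing zeros to ones.

Part i) is the theorem of [4] applied to $W^a$. Both references assume symmetry, but this assumption can be removed. The law of $|\Delta|$ determines $I$, $Z$, and the corresponding laws for $W^0$ and $W^1$. It is unchanged when $W$ is replaced by the symmetric channel $\widetilde W(y,z|x)\triangleq\frac12W(y|x\oplus z)$.

*Definition 2*: A *coset code* is given by an information set $\mathcal A\subseteq\{0,1\}^n$ of size $K$ and a frozen vector. Its *words* are the vectors $u\in\mathcal X^N$ that agree with the frozen vector outside $\mathcal A$. The word $u$ is transmitted as $x=uF^{\otimes n}$, where $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. We omit bit reversal, which only relabels the channel uses. The code is a *polar code of rate $R$* if $\mathcal A$ consists of $\lfloor NR\rfloor$ indices with the smallest values of $Z(W^e)$.

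*Definition 3*: Given the output $y$, the *metric* of a path, that is, of a prefix of a vector in $\mathcal X^N$, is the sum of $W^N(y|u'F^{\otimes n})$ over all its extensions $u'\in\mathcal X^N$. The successive cancellation list (SCL) decoder [2] with list size $L$ treats the indices in order. At a frozen index it appends the frozen bit to each path. At an information index it forms both extensions of each path and, if there are more than $L$, keeps $L$ of largest metric.

*Throughout, ties are broken either in favor of the lexicographically smaller path or uniformly at random.* With $L=1$, the first rule gives exactly the successive cancellation (SC) decoder of [1].

*Definition 4* [3]: A *precoder* of redundancy $r=K-k$ is given by a permutation $\pi$ of $\mathcal X^K$. It maps a message $\mathbf m\in\mathcal X^k$ to the word with $u_{\mathcal A}=\pi(\mathbf m,0^r)$. It is *affine* if $\pi$ is affine. The decoder takes the most likely word on the final list that encodes a message, and outputs that message. If there is no such word, the *failure strategy* declares an error. The *non-failure strategy* instead outputs the first $k$ bits of $\pi^{-1}(\hat u_{\mathcal A})$, where $\hat u$ is the most likely word on the list.

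This definition includes the cyclic redundancy check (CRC) scheme of Tal and Vardy [2]. Li, Xing and Shen established the following bound for it.

*Theorem 2* [3, Theorem 7 and its proof]: Fix $R<I(W)$, $L\ge1$ and $\beta<\frac12$. For large $N$, the polar code of rate $R$ has a frozen vector for which every precoder of redundancy $r$ has average error probability at most $2^{r-N^\beta}$. If $W$ is symmetric, every frozen vector has this property.

This bound uses nothing about the precoder except $r$, and it vanishes when

$$N^\beta-r\to\infty\quad\text{for some }\beta<\tfrac12.\tag{2}$$

One might expect (2) to be an artifact of the proof, since check bits never increase the error probability of a given word [3]. However, they also decide which words are sent. We therefore ask how much redundancy is needed to confine the encoder to words that the decoder loses.

On essentially symmetric channels this never happens. Our main result is that on every asymmetric channel, at every rate $0<R<I(W)$ and for every frozen vector, it happens with $\rho_n(t)=N^{1/2+o(1)}$ affine checks as soon as

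$$t>t_R\triangleq Q^{-1}(R/I(W)).$$

For almost all frozen vectors, the constant $t_R$ is optimal. Our second result covers all information sets that contain nearly $NI(W)$ reliable indices, and it shows that the failure persists until $\log L$ has order $r^2/N$.

The closest earlier result is Theorem 2, which gives only a sufficient condition. Polar coding schemes for asymmetric channels, surveyed in [6], are analyzed with uniformly distributed messages. Ahlswede and Gemma [7] showed by an example that a coding theorem for algebraic codes can fail when average error is replaced by maximal error. Locating a loss at one synthetic channel of bounded depth is an idea used for compound channels in [8]. In our setting there is a single channel, known exactly to the decoder. We know of no earlier converse for the redundancy of a precoder.

Section II proves the positive results by refining the averaging argument of [3]. Section III proves the converse for polar codes, and Section IV treats general information sets. Section V gives consequences for maximal error and concludes.

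## II. SHORT PRECODERS AND SYMMETRIC CHANNELS

*Theorem 3*: Let $0<R<I(W)<1$ and $t<t_R$. For large $N$, polar codes of rate $R$ have the following properties, for all list sizes and both strategies.

i) For all but a fraction $2^{-\rho_n(t)}$ of the frozen vectors, every precoder with $r\le\rho_n(t)$ has average error probability at most $2^{-\rho_n(t)}$.

ii) If $W$ is essentially symmetric, then for every frozen vector and every precoder, each message has error probability at most $2^{-\rho_n(t)}$.

Let $\mathcal E_i$ be the event that some path of length $i$ differs from the transmitted prefix, agrees with it at the frozen indices, and has at least as large a metric. Put $\mathcal E=\bigcup_i\mathcal E_i$. Outside $\mathcal E$, the transmitted path is the unique best path at every step. Decoding is then correct for every list size and every precoder.

*Proposition 1*: If $u$ is uniform on $\mathcal X^N$, including its frozen bits, then $\Pr(\mathcal E)\le2N\sum_{e\in\mathcal A}Z(W^e)$.

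*Proof.* Condition on $y$ and on the frozen bits among the first $i$ bits. The posterior probability of a consistent prefix is proportional to its metric. Let $p$ be the largest posterior probability. If it is attained once, then $\mathcal E_i$ has conditional probability $1-p$. Otherwise $p\le\frac12$. In both cases the conditional probability is at most $2(1-p)$.

Now $\mathbb E(1-p)$ is the least error probability in estimating the prefix from these data. SC decoding is one such estimator, and its error probability is at most $\sum_{e\in\mathcal A}Z(W^e)$ by [1]. Summing over $i$ proves the claim. ∎

*Proof of Theorem 3*: Choose $t'\in(t,t_R)$. Theorem 1 gives $\mathcal A\subseteq\mathcal A_n(t')$ for large $n$, so

$$\Pr(\mathcal E)\le2N^22^{-\rho_n(t')}\le2^{-3\rho_n(t)}.$$

By Markov's inequality, the conditional probability of $\mathcal E$ is at most $2^{-2\rho_n(t)}$ for all but a fraction $2^{-\rho_n(t)}$ of the frozen vectors. Restricting to a fraction $2^{-r}$ of the words multiplies this average by at most $2^r$. This proves i).

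For ii), put $\tau_j=(-1)^{x_j}\Delta(y_j)$. For every $z\in\mathcal X^N$,

$$W^N(y|x\oplus z)=\prod_j\bar W(y_j)\big(1+(-1)^{z_j}\tau_j\big).$$

By linearity of the encoder, $\mathcal E$ therefore depends only on $(\tau_j)_j$. Given $x$, these variables are independent, and essential symmetry gives $\Pr(\tau_j=\tau\,|\,x)=(1+\tau)\Pr(\Delta=\tau)$. Thus $\Pr(\mathcal E\,|\,u)$ is the same for all $u$, and it equals $\Pr(\mathcal E)$. ∎

## III. ASYMMETRIC CHANNELS

*Definition 5*: Given a coset code and an SCL decoder, a precoder is *$p$-bad* if

i) for every message, the transmitted word is on the final list with probability at most $p$;

ii) under either strategy, the average probability of correct decoding is at most $p+2^{-k}$.

Our main result is the converse of Theorem 3.

*Theorem 4*: Let $W$ be asymmetric, $0<R<I(W)$ and $t>t_R$. There is $c>0$ such that the following holds for large $N$. For every polar code of rate $R$, with any frozen vector, any list size $L$ and either tie rule, there is an affine precoder of redundancy $\lfloor\rho_n(t)\rfloor$ that is $p$-bad with

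$$p=L\,2^{-2^{c\sqrt n}}.$$

The proof constructs words for which many likelihood ratios inside the decoder equal one. It then shows that a small part of the codeword is enough to force this behavior. We begin with notation for the decoder's intermediate quantities.

*Definition 6*: Let $u$ be transmitted and $a\in\{0,1\}^\ell$. *Row $a$* is the vector

$$(v_{a,j})_{j\in\{0,1\}^{n-\ell}}\triangleq(u_{ae})_{e\in\{0,1\}^{n-\ell}}F^{\otimes(n-\ell)}.$$

The pair $(a,j)$ is a *node* at level $\ell$. Its *block* is the set of channel uses $B_j\triangleq\{a'j:a'\in\{0,1\}^\ell\}$, on which $x_{B_j}=(v_{a',j})_{a'}F^{\otimes\ell}$. For $z\in\mathcal X$, put

$$\lambda_{a,j}(z)\triangleq\sum_{v'}W^{2^\ell}(y_{B_j}|v'F^{\otimes\ell}),$$

where the sum is over all $v'$ with $v'_a=z$ and $v'_{a'}=v_{a',j}$ for each $a'$ preceding $a$. The node is *erased* if $\lambda_{a,j}(0)=\lambda_{a,j}(1)$.

Whether a node is erased depends only on $x$ and $y$ in its block. Since $v_{a,0j}=v_{a0,j}\oplus v_{a1,j}$ and $v_{a,1j}=v_{a1,j}$, we have the usual recursions

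$$\lambda_{a0,j}(z)=\sum_{z'}\lambda_{a,0j}(z\oplus z')\lambda_{a,1j}(z'),\qquad\lambda_{a1,j}(z)=\lambda_{a,0j}(v_{a0,j}\oplus z)\lambda_{a,1j}(z).\tag{3}$$

We *propagate* a set of nodes to the next level as on an erasure channel. The node $(a0,j)$ is included if at least one of $(a,0j)$ and $(a,1j)$ is in the set, and $(a1,j)$ is included if both are. Propagation preserves the size of the set. By (3), it takes a set of erased nodes to a set of erased nodes.

First, we show that enough erasures in one row remove the transmitted word from the list.

*Proposition 2*: Fix $u$, $y$ and $a\in\{0,1\}^{n-m}$. Put

$$E=\{j:(a,j)\text{ is erased}\},\qquad\Omega=\{e:ae\in\mathcal A,\ u_{ae}=1\}.$$

The probability, over tie breaking, that $u$ is on the final list is at most $L\,2^{-(|E|+|\Omega|-2^m)}$.

*Proof.* The indices with prefix $a$ form an interval of length $2^m$. Consider a path that agrees with $u$ before this interval and ends within it. Its metric is

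$$\sum_q\prod_j\lambda_{a,j}\big((qF^{\otimes m})_j\big),\tag{4}$$

where $q\in\mathcal X^{2^m}$ runs over the completions of the part of the path lying in the interval.

Let $H$ be the space of vectors $z$ supported on $\Omega$ for which $zF^{\otimes m}$ is supported on $E$. Then $\dim H\ge|E|+|\Omega|-2^m$. Let $z\in H$ act on the paths just described by adding the corresponding prefix of $z$ within the interval, and let it fix all other paths that end within or before the interval. This action respects frozen bits and commutes with truncation. By (4), it also preserves metrics.

Under the random rule, the law of the list at the end of the interval is therefore invariant under $H$. The $|H|$ images of the transmitted path are equally likely to be on that list, so each is on it with probability at most $L/|H|$.

Under the lexicographic rule, each image of the transmitted path has the same metric and is lexicographically no larger, since only ones are changed. By induction along the interval, if the transmitted path survives, then so do all its images. Survival thus requires $|H|\le L$. ∎

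Second, we show that asymmetry lets a small bias in row $01$ erase a very reliable synthetic channel. Let $s$ be a string beginning with $00$. The *window* of the node $(s,j)$ is the set of positions $\{ej:e\in\{0,1\}^{|s|-2}\}$ in the four rows $00,01,10,11$. These rows, restricted to the window, determine $x$ on the block of the node. For a power of two $g$, a *cell* is a set of $g$ positions that agree outside their first $\log g$ digits. A random bit $\zeta$ has *bias* $\theta$ if $\mathbb E(-1)^\zeta=\theta$.

*Proposition 3*: Let $W$ be asymmetric, $g$ a power of two and $0<\delta<1$. There are $\theta\in(0,1)$ and a string $s=00\,1^b0^d$, with $2^b\ge g$ and $Z(W^s)\le\delta$, that have the following property. Suppose that the bits of the four rows in the window of $(s,j)$ are independent. Suppose that row $01$ has one bit of bias $\theta$ in each cell, and that all other bits are uniform. Then $(s,j)$ is erased with probability at least $1-\delta$.

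*Proof.* Put $V=W^0$ and $U=W^{00}$. By (1), $0<Z(U)<1$. At a position $i$, write $\xi=v_{00,i}$ and $\zeta=v_{01,i}$, and let $o=(o',o'')$ be the outputs on $B_{0i}$ and $B_{1i}$. Then $\lambda_{00,i}(z)$ is a constant multiple of $U(o|z)$. If the four bits at $i$ are independent and uniform, the law of $(\xi,\zeta,o)$ is

$$P(\xi,\zeta,o)=\tfrac14V(o'|\xi\oplus\zeta)V(o''|\zeta).$$

Giving $\zeta$ bias $\theta$ multiplies this law by $1+\theta(-1)^\zeta$. On the support of $P$, define

$$P^*(\xi,\zeta,o)\triangleq\frac{P(\xi,\zeta,o)}{Z(U)}\sqrt{\frac{U(o|\xi\oplus1)}{U(o|\xi)}}.$$

Its $(\xi,o)$-marginal is $\sqrt{U(o|0)U(o|1)}/(2Z(U))$, which does not depend on $\xi$. Hence $P^*$ is a probability law, and its relative entropy with respect to $P$ is

$$D(P^*\|P)=-\log Z(U).\tag{5}$$

We claim that $\zeta$ has positive bias under $P^*$. Let $\bar U(o)$ be the product of $\bar W$ over the four outputs. Let $T_1$ and $T_2$ be the products of $\Delta$ over $o'$ and $o''$, respectively. Direct expansion gives

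$$U(o|\xi)=\bar U(o)\big(1+(-1)^\xi T_1T_2\big),\qquad\sum_\zeta(-1)^\zeta P(\xi,\zeta,o)=\tfrac12\bar U(o)\big(T_2+(-1)^\xi T_1\big).$$

Under $\bar U$, the variables $T_1,T_2$ are independent, and $\mathbb ET_2^{2\nu+1}=(\mathbb E\Delta^{2\nu+1})^2$. Summing over $\xi$ and $o$, and then using the binomial series, we obtain

$$\begin{aligned}Z(U)\,\mathbb E_{P^*}(-1)^\zeta&=\mathbb E_{\bar U}\left[\frac{T_2(1-T_1^2)}{\sqrt{1-T_1^2T_2^2}};\ |T_1T_2|<1\right]\\&=\sum_{\nu\ge0}\binom{2\nu}{\nu}4^{-\nu}\,\big(\mathbb E\Delta^{2\nu+1}\big)^2\,\mathbb E_{\bar U}\big[(1-T_1^2)T_1^{2\nu}\big].\end{aligned}\tag{6}$$

The last factor in every term is positive, because $0<|T_1|<1$ with positive probability. A bounded variable whose odd moments all vanish is symmetric, so some odd moment of $\Delta$ is nonzero. Thus (6) is positive, as claimed. We can therefore fix a small $\theta\in(0,1)$ with

$$\kappa\triangleq\mathbb E_{P^*}\log\big(1+\theta(-1)^\zeta\big)>0.$$

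Let $M=2^b\ge\max\{g,2\}$. A node in row $00\,1^b$ combines $M$ positions, which form $M/g$ cells. By (3), its two likelihoods are a common multiple of

$$\prod_{i=1}^MU(o_i|\xi_i)\qquad\text{and}\qquad\prod_{i=1}^MU(o_i|\xi_i\oplus1).$$

The node is therefore erased whenever each value of $o$ occurs equally often with $\xi=0$ and with $\xi=1$.

Choose empirical distributions $P_M\to P^*$ of sequences of length $M$ that have this balance property and are supported within the support of $P^*$. To do so, round the law of $o$ to denominator $M/2$, use the resulting counts for both values of $\xi$, and round the conditional laws of $\zeta$. Let $\mathcal T$ be the set of sequences with empirical distribution $P_M$. The standard bound for type classes [9] and (5) give

$$P^M(\mathcal T)\ge(M+1)^{-4|\mathcal Y|^4}2^{-MD(P_M\|P)}=Z(U)^M2^{-o(M)}.$$

Let $J$ be the set of the $M/g$ biased positions. Under $P^M$ conditioned on $\mathcal T$, each coordinate has law $P_M$. By Jensen's inequality, the probability of $\mathcal T$ under the biased law is

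$$P^M(\mathcal T)\,\mathbb E\Big[\prod_{i\in J}\big(1+\theta(-1)^{\zeta_i}\big)\,\Big|\,\mathcal T\Big]\ge P^M(\mathcal T)\,2^{(\kappa-o(1))M/g}\ge Z(U)^M2^{\kappa M/(2g)}$$

for large $M$, uniformly in $J$.

For large $M$, choose $d\ge0$ with $\delta/2<2^dZ(U)^M\le\delta$. Then (1) gives $Z(W^s)\le\delta$. The node $(s,j)$ is erased if any of $2^d$ independent nodes of row $00\,1^b$ is erased. It thus escapes erasure with probability at most $\exp\big(-\frac\delta22^{\kappa M/(2g)}\big)$, which is at most $\delta$ for large $M$. ∎

Third, we show that this bias can be realized whatever the frozen vector is. For an information set $\mathcal A$ and $a\in\{0,1\}^2$, let $C_a(\mathcal A)$ be the span of the rows of $F^{\otimes(n-2)}$ indexed by the strings $e$ with $ae\in\mathcal A$. Choosing a word of the coset code amounts to choosing each of the four rows $a$ freely in a prescribed coset of $C_a(\mathcal A)$.

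*Proposition 4*: Let $W$ be asymmetric, $t$ real and $0<\delta<1$. There is a string $s$ beginning with $00$, with $Z(W^s)\le\delta$, such that for large $n$ the codes $C_a=C_a(\mathcal A_n(t))$ have the following properties.

i) The projection of each $C_a$ to the window of any node $(s,j)$ is surjective.

ii) Every coset of $C_{01}$ carries a distribution such that, for every $j$, the node $(s,j)$ is erased with probability at least $1-\delta$ whenever the four rows are independent, row $01$ has this distribution, and the other three rows are uniform on the window of $(s,j)$.

*Proof.* By Theorem 1, the rate of $C_{01}$ tends to $I(W^{01})Q(t)>0$. Fix a power of two $g$ such that this limit exceeds $1/g$. Take $s$ and $\theta$ from Proposition 3, applied with $\delta/2$. The window size $G=2^{|s|-2}$ is now a constant.

We first show that the dual distances of the $C_a$ tend to infinity. By (1), $Z(W^e)$ is at most the value obtained from $Z(W)$ by applying the increasing maps $f_0(z)=2z-z^2$ and $f_1(z)=z^2$ along $e$. Since $f_0\circ f_1\le f_1\circ f_0$ on $[0,1]$, moving the zeros of $e$ to the front can only increase this bound. An index with $\nu$ zeros therefore satisfies

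$$Z(W^e)\le\big(1-(1-Z(W))^{2^\nu}\big)^{2^{n-\nu}}.$$

For each fixed $\nu$, all such indices eventually belong to $\mathcal A_n(t)$. Each $C_a$ thus eventually contains the Reed–Muller code of any fixed order $\nu$, whose dual distance is $2^{\nu+1}$. Once the dual distances exceed $G$, i) follows.

Call a set of positions *independent* if $C_{01}$ projects surjectively to it, and call a maximal independent set a *basis*. Row $e$ of $F^{\otimes(n-2)}$ evaluates the monomial $\prod_{\nu:e_\nu=0}(1+i_\nu)$ at the positions $i$. By Theorem 1 ii), the monomials spanning $C_{01}$ are closed under taking divisors. Hence $C_{01}$ is invariant under translations of the positions, as observed in [5], and every translate of a basis is a basis.

Averaging over translations shows that every set $B$ of positions has rank at least $|B|/g$. In particular, any union of $\nu$ cells has rank at least $\nu$. By Rado's theorem [10], this condition guarantees an independent set $J$ with exactly one position in each cell.

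Extend $J$ to a basis $J'$. Choose independent bits on $J'$, with bias $\theta$ on $J$ and uniform on $J'\setminus J$. They determine a unique vector of the given coset. We compare its law on a window with the product law that has bias $\theta$ on $J$ and is uniform elsewhere.

Let $T$ be a subset of the window. If $T\subseteq J'$, the parity over $T$ has the same bias under both laws. Otherwise its bias under the product law is zero. On the coset, this parity equals a constant plus the parity over some $T'\subseteq J'$. The symmetric difference of $T$ and $T'$ is then the support of a nonzero dual word. Thus $|T'|\ge d^\perp-G$, where $d^\perp$ is the dual distance of $C_{01}$, and the bias has absolute value at most $\theta^{d^\perp-G}$.

By Fourier inversion, the total variation distance between the two laws is at most $2^G\theta^{d^\perp-G}$. For large $n$ this is at most $\delta/2$, for all cosets and windows. Proposition 3 now gives ii). ∎

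*Definition 7*: A coset code is *$(s,\delta)$-vulnerable* if there is a distribution on its words under which each information bit whose index has prefix $s$ is uniform, and the expected fraction of unerased nodes in row $s$ is at most $\delta$.

Fourth, we show that a vulnerable code has a bad precoder of small redundancy. The proof polarizes erasures of unequal probabilities by counting chains in the Boolean lattice. Abbe and Ye [11] used this kind of counting to prove that Reed–Muller codes polarize. Put

$$h_\delta(l)\triangleq\Big\lceil\delta^{-2}\big\lceil\log(l+\log(1/\delta))\big\rceil^2\Big\rceil.$$

*Proposition 5*: Consider an $(s,\delta)$-vulnerable code, where $0<\delta\le1/12$. Write $n=|s|+h+l+m$ with $l,m\ge0$ and $h\ge h_\delta(l)$, and let $w\ge0$. Suppose that at least a fraction $12\delta$ of the triples $(e,e',e'')\in\{0,1\}^h\times\{0,1\}^l\times\{0,1\}^m$ satisfy

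$$see'e''\in\mathcal A\qquad\text{and}\qquad\mathrm{wt}(e')\le w.\tag{7}$$

Then for every $L$ and every integer $r$ with $2^{|s|+h+w+m+1}\le r<K$, there is an affine precoder of redundancy $r$ that is $p$-bad with $p=2L\,2^{-\delta^22^m}$.

*Proof.* Fix a word $u$, and let $\bar p(u)$ be the expected fraction of unerased nodes in row $s$. Propagate the random set of erased nodes of that row through $h$ levels. Let $p(e,j)$ be the probability that $(se,j)$ is not included. Since propagation preserves size, the average of $p(e,j)$ is $\bar p(u)$.

We claim that if $e^\circ$ is obtained from $e$ by changing a one to a zero, then

$$p(e^\circ,j)\le p(e,j)^2.\tag{8}$$

Let $a$ be the part of $se$ before the changed digit. Let $Y_0$ and $Y_1$ be the vectors, indexed by $i$, of indicators that $(a,0i)$ and $(a,1i)$ are not included. They depend on disjoint channel outputs, so they are independent. The remaining digits define an increasing Boolean function $\Phi$ such that the two events in (8) have indicators $\Phi(Y_0\wedge Y_1)$ and $\Phi(Y_0\vee Y_1)$. We have $\Phi(Y_0\wedge Y_1)\le\Phi(Y_0)\Phi(Y_1)$, and each factor is at most $\Phi(Y_0\vee Y_1)$. Taking expectations proves (8).

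Put $\eta=\delta2^{-l}$ and $\nu=\lceil\log\log(1/\eta)\rceil$. By (8), for each $j$, the family $\{e:\eta<p(e,j)\le\frac12\}$ has no chain of more than $\nu$ members in the coordinatewise order. By Erdős's extension of Sperner's theorem [12], such a family has size at most

$$\nu\binom h{\lfloor h/2\rfloor}\le\frac{\nu2^h}{\sqrt h}\le\delta2^h.$$

*Mark* the nodes $(se,j)$ with $p(e,j)\le\eta$. By the last bound and Markov's inequality, the unmarked fraction is at most $2\bar p(u)+\delta$. The marks depend on $u$ but not on the noise.

Propagate the marks through $l$ more levels. For $a=see'$, let $\chi_a(u)$ be the fraction of unmarked nodes in row $a$. Let $\omega_a(u)$ be the fraction of strings $e''$ with $ae''\in\mathcal A$ and $u_{ae''}=1$. Now draw $u$ as in Definition 7 and draw $e,e'$ uniformly. Then

$$\mathbb E\chi_a(u)\le3\delta,\qquad\mathbb E\big[\omega_a(u)\mathbf 1\{\mathrm{wt}(e')\le w\}\big]\ge6\delta.$$

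We may therefore fix $u$ and $a=see'$ with

$$\mathrm{wt}(e')\le w,\qquad\omega_a(u)-\chi_a(u)\ge3\delta.\tag{9}$$

Trace each marked node $(a,j)$ back to row $se$, taking one marked predecessor at a digit zero and both at a digit one. This gives $2^{\mathrm{wt}(e')}$ marked nodes, which we call its *witnesses*. If all of them are erased, then so is $(a,j)$. Let $S$ be the union of the blocks of all witnesses, so that $|S|\le2^{m+w+|s|+h}$. Define $\mathcal S$ to be the set of words $u'$ of the code with

$$(u'F^{\otimes n})_S=(uF^{\otimes n})_S,\qquad u'_{ae''}=u_{ae''}\ \text{ for all }e''.\tag{10}$$

This affine space contains $u$ and has codimension at most $|S|+2^m\le r$ among the words.

Transmit any $u'\in\mathcal S$. The input on each witness block is the same as for $u$, so each witness is erased with probability at least $1-\eta$. Each marked node of row $a$ is then erased with probability at least $1-2^l\eta=1-\delta$. These nodes have disjoint blocks and are erased independently. By Hoeffding's inequality, at most $2\delta2^m$ of them are unerased, except with probability $\exp(-2\delta^22^m)$. In that case, (9) and (10) give

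$$|E|+|\Omega|-2^m\ge\big(\omega_a(u)-\chi_a(u)-2\delta\big)2^m\ge\delta2^m$$

in Proposition 2. Hence $u'$ is on the final list with probability at most

$$\exp(-2\delta^22^m)+L\,2^{-\delta2^m}\le p.$$

Identify words with their information bits. Choose an affine subspace of $\mathcal S$ of dimension $k=K-r$, with direction space $H$, and fix an affine encoding of the messages onto it. This gives Definition 5 i), and also ii) for the failure strategy.

Extend the encoding to an affine permutation $\pi$ whose last $r$ coordinate directions span a complement $H'$ of $H$. When the transmitted word $u'$ is absent from the list, the non-failure strategy can be correct only if $\hat u\oplus u'\in H'\setminus\{0\}$. The law of $(u',\hat u)$ does not depend on $H'$. Take $H'$ to be the graph of a uniformly random linear map from a fixed complement into $H$. Any given nonzero vector lies in $H'$ with probability at most $2^{-k}$. Some choice of $H'$ therefore gives ii) for this strategy as well. ∎

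*Proof of Theorem 4*: Write $t=t_R+2\varepsilon$ and put $t_1=t_R+\varepsilon/2$. Choose $\delta>0$ with

$$14\delta\le Q(t_1)-Q(t_R+\varepsilon),$$

and take $s$ from Proposition 4 for $t_1$ and $\delta$.

By Theorem 1, $\mathcal A\supseteq\mathcal A_n(t_1)$ for large $n$. The possible values of row $01$ thus include a coset of $C_{01}(\mathcal A_n(t_1))$. Give that row the distribution of Proposition 4, and choose the other three rows independently and uniformly in their cosets. By Proposition 4 i), those rows are uniform on every window. Since $s$ begins with $00$, the information bits with prefix $s$ are uniform. The code is therefore $(s,\delta)$-vulnerable for every frozen vector.

Set

$$h=h_\delta(n),\qquad m=\lfloor\varepsilon\sqrt n/4\rfloor,\qquad l=n-|s|-h-m,\qquad w=\tfrac12\big(n+(t_R+\varepsilon)\sqrt n\big).$$

By Theorem 1 and (1), the first condition in (7) holds for a fraction at least $Q(t_1)-\delta-o(1)$ of the triples. By the central limit theorem, the fraction with $\mathrm{wt}(ee'e'')>w$ tends to $Q(t_R+\varepsilon)$. So (7) holds for a fraction at least $13\delta-o(1)$, which eventually exceeds $12\delta$.

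Since $h=O(\log^2n)$, we also have

$$|s|+h+w+m+1\le\log\rho_n(t)-\tfrac\varepsilon4\sqrt n+O(\log^2n).$$

For large $n$, Proposition 5 thus applies with $r=\lfloor\rho_n(t)\rfloor<K$. It gives the theorem with $c=\varepsilon/5$. ∎

*Remark*: For fixed $L$, and more generally when $\log L\le2^{o(\sqrt n)}$, Theorems 3 and 4 locate the threshold for almost all frozen vectors at

$$\log r=\frac n2+\frac{\sqrt n}2Q^{-1}\!\left(\frac R{I(W)}\right)+o(\sqrt n).$$

If $R>I(W)/2$, then $t_R<0$, and $o(\sqrt N)$ checks already suffice for failure. As a guarantee for arbitrary precoders, condition (2) cannot be extended even to $\beta=\frac12$.

## IV. GENERAL INFORMATION SETS

One might try to avoid Theorem 4 by freezing the vulnerable indices or by using a much longer list. The next result limits both remedies near the symmetric capacity. Call an index $e$ *reliable* if $Z(W^e)\le\frac12$.

*Theorem 5*: For every asymmetric $W$ there are $\gamma,c>0$ such that the following holds for large $N$. Let $\mathcal A$ contain at least $(I(W)-\gamma)N$ reliable indices. For any frozen vector, any list size $L$, either tie rule and any integer $0\le r<K$, there is an affine precoder of redundancy $r$ that is $p$-bad with

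$$p=2L\,2^{-cr^2/N}.$$

Such a code need not be translation invariant or have large dual distance. We therefore apply Proposition 4 at a fixed length and use it on most segments of the long code.

*Proposition 6*: Let $W$ be asymmetric and $0<\delta<1$. There are $\gamma_0>0$ and a string $s$ with $Z(W^s)\le\delta$ such that, for large $N$, every coset code with at least $(I(W)-\gamma_0)N$ reliable information indices is $(s,\delta)$-vulnerable.

*Proof.* Take $s$ from Proposition 4 for $t=0$ and $\delta/2$. Fix $n_0\ge|s|$ large enough for that proposition and for $2^{n_0}2^{-\rho_{n_0}(0)}\le\delta/6$. Put

$$\mathcal G=\mathcal A_{n_0}(0),\qquad\mathcal A'=\mathcal G\times\{0,1\}^{n-n_0},\qquad\gamma_0=2^{-n_0}\delta/6.$$

An index in $\mathcal A'\setminus\mathcal A$ is either unreliable or one of at most $\gamma_0N+o(N)$ reliable indices outside $\mathcal A$. By polarization and (1),

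$$|\mathcal A'\setminus\mathcal A|\le2^{n-n_0}\sum_{a\in\mathcal G}\big(1-I(W^a)\big)+\gamma_0N+o(N)\le\frac\delta2\,2^{n-n_0}\tag{11}$$

for large $n$, uniformly in $\mathcal A$.

Divide the positions of the four rows into $2^{n-n_0}$ *segments* according to their last $n-n_0$ digits. Every window lies in one segment. Since $F^{\otimes(n-n_0)}$ is invertible, $C_a(\mathcal A')$ is the direct sum of copies of $C_a(\mathcal G)$, one on each segment.

The codimensions of the four subcodes $C_a(\mathcal A\cap\mathcal A')$ in $C_a(\mathcal A')$ sum to $|\mathcal A'\setminus\mathcal A|$. Complete each subcode to $C_a(\mathcal A')$ by adjoining as many vectors as its codimension, each supported on one segment. Discard all segments used in this way. By (11), at most a fraction $\delta/2$ are discarded. On the remaining segments, each $C_a(\mathcal A\cap\mathcal A')$ projects onto the whole direct sum.

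We can thus choose row $01$ in its coset so that, on every remaining segment, it has a distribution supplied by Proposition 4 ii). Choose the other rows independently and uniformly in their cosets. By Proposition 4 i), they are uniform on each window in a remaining segment. Every node $(s,j)$ with such a window is erased with probability at least $1-\delta/2$.

The expected unerased fraction in row $s$ is therefore at most $\delta$. The information bits with prefix $s$ are uniform because row $00$ is uniform in its coset. ∎

*Proof of Theorem 5*: Apply Proposition 6 with $\delta=1/200$, and put $\gamma=\min\{\gamma_0,2^{-|s|}/20\}$. Among the indices with prefix $s$, the fraction in $\mathcal A$ is at least

$$I(W^s)-2^{|s|}\gamma-o(1)\ge\tfrac{15}{16}$$

for large $n$. Since $Q(1)>\frac18$, the central limit theorem gives a constant $C_0\ge0$ such that, for every $l\ge0$, at least one eighth of the strings of length $l$ have weight at most

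$$w=\tfrac12(l-\sqrt l)+C_0.$$

With this choice of $w$, condition (7) holds for a fraction at least $\frac1{16}>12\delta$.

Fix $n_1$ such that $h_\delta(n')\le n'$ for all $n'\ge n_1$. For $0\le m\le n-|s|-n_1$, put $n'=n-|s|-m$, $h=h_\delta(n')$ and $l=n'-h$. Then

$$|s|+h+w+m+1=\frac{n+m}2+\frac{|s|+h-\sqrt l}2+C_0+1.$$

Because $h=O(\log^2n')$, the difference $h-\sqrt l$ is bounded above. Proposition 5 therefore applies whenever $C\sqrt{N2^m}\le r<K$, where $C$ depends only on $W$.

If $r\ge C\sqrt N$, take the largest $m$ in the stated range that satisfies this inequality. Since $r\le N$,

$$2^m\ge c_1\frac{r^2}N,\qquad c_1\triangleq\min\Big\{\frac1{2C^2},\,2^{-|s|-n_1}\Big\}.$$

Proposition 5 gives the assertion with $c=\delta^2c_1$. If $r<C\sqrt N$, the asserted value of $p$ is at least one, so any affine precoder will do. ∎

*Remark*: Suppose that $\log L=o(N)$. We can choose $r=o(N)$ with $r/\sqrt{N\log(2L)}\to\infty$. Theorem 5 then gives precoders whose rate loss vanishes and whose error probability tends to one.

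## V. SOME EXTENSIONS AND CONCLUSION

First, the list does not depend on the precoder. Our results therefore also determine the maximal error probability of ordinary polar codes.

*Theorem 6*: Let $0<R<I(W)<1$, and fix $L\ge1$ and either tie rule. For any sequence of frozen vectors, the maximal error probability of the polar codes of rate $R$ under SCL decoding tends to zero if $W$ is essentially symmetric, and to one otherwise.

*Proof.* The first case is Theorem 3 ii) with $r=0$. In the second case, any word used by the precoder of Theorem 4 is absent from the list with probability tending to one. ∎

In the same way, Theorem 5 with $r=K-1$ shows that the codes considered there need lists of size $2^{\Omega(N)}$ to keep their maximal error probability away from one.

Second, some rate restriction is necessary in Theorem 5. At low rates, an information set other than that of Definition 2 can protect every word. The proof uses the standard Bhattacharyya recursion, conditioned on the transmitted word.

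*Proposition 7*: If $0<Z(W)<1$, there are information sets of rate bounded away from zero for which SC decoding has maximal error probability at most $NZ(W)^{\sqrt N/2}$, for all large $N$ and every frozen vector.

*Proof.* Fix $u$ and put $\Lambda_{a,j}=\lambda_{a,j}(v_{a,j}\oplus1)/\lambda_{a,j}(v_{a,j})$. At level zero, $\mathbb E\sqrt\Lambda=Z(W)$. By (3), two independent ratios combine into $\Lambda\Lambda'$ at a digit one, and into $(\Lambda+\Lambda')/(1+\Lambda\Lambda')\le\Lambda+\Lambda'$ at a digit zero. A bound on $\mathbb E\sqrt\Lambda$ is thus squared or doubled, respectively. At the final index $e$, this gives

$$\log\Pr(\Lambda_e\ge1)\le2^{\mathrm{wt}(e)}\big(\log Z(W)+\sigma(e)\big),\qquad\sigma(e)\triangleq\sum_{i:e_i=0}2^{-\mathrm{wt}(e_1\cdots e_i)}.$$

Fix $b$ with $2^{3-b}\le-\frac12\log Z(W)$. Among the indices beginning with $b$ ones, the mean of $\sigma$ is at most $2^{-b}\sum_{i\ge0}\frac12(\frac34)^i=2^{1-b}$. At least three quarters of these indices have $\sigma(e)\le2^{3-b}$, and at least half have weight at least $n/2$. Take those with both properties as the information set. Its rate is at least $2^{-b-2}$, and the union bound completes the proof. ∎

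Third, the failure is not confined to affine precoders with an offset. The span of an affine subspace is at most twice as large as the subspace. Hence, for fixed $L$, Theorem 4 also gives a linear precoder with no greater redundancy whose average error probability under the failure strategy is at least $\frac12-o(1)$. Under the retransmission strategy of [3], a $p$-bad precoder delivers the correct message with probability at most $p$ per transmission.

*Remark*: Our converses concern the two stated tie rules and decoders that consult the precoder only after the list is complete. They do not cover a decoder that inserts the known code bits in (10) into its channel likelihoods. They are asymptotic, and they do not assert that a particular CRC is bad. The failure can be prevented by adding to the codeword a fresh uniform sequence known to the receiver. This replaces $W$ by $\widetilde W$, which has the same polar codes and satisfies Theorem 3 ii).

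In conclusion, the redundancy condition of [3] is unnecessary on essentially symmetric channels. On every other B-DMC, its exponent $\frac12$ is the best possible for a guarantee that covers all precoders, and the second-order term of the threshold is $\frac{\sqrt n}2Q^{-1}(R/I(W))$. Beyond this threshold, the reliability of a precoded polar code depends on which precoder is used.
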